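# DOA and power estimation of correlated sources using the sum-average vector: identifiability limits and an algebraic algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Direction-of-arrival and power estimation; Correlated sources; Redundancy averaging; Identifiability; Confluent Prony system

## Abstract

This paper determines how many correlated sources can be identified after the covariance matrix of an $L$-sensor uniform linear array has been averaged along its diagonals. The noise power is assumed known and the source correlations unknown. We prove that up to $\lfloor L/2\rfloor$ sources and their powers are identified for almost all directions, provided that some source is correlated with all the others. This condition covers fully coherent sources, and the bound is exact for $L\ge4$. If every configuration must be identified, the limit falls to $\lceil L/4\rceil$ or $\lceil L/4\rceil+1$, and it equals the former when $L\equiv1\pmod 4$. We also give a search-free algorithm that recovers up to $(L+1)/3$ sources for every source covariance and almost all directions. For continuously distributed waveforms, its direction error almost surely vanishes with the noise, even with one snapshot.

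## 1. Introduction

Direction-of-arrival (DOA) and power estimation is a basic task in radar, sonar and wireless communications, where multipath propagation often makes the sources correlated or coherent. Subspace methods such as MUSIC [1] break down for coherent sources, and spatial smoothing [2,3] is the usual remedy. When the full array data are available, the number of identifiable sources is governed by the bounds of Wax and Ziskind [4].

Many estimators keep much less data. Tian et al. [5] average each diagonal of the covariance matrix of a uniform linear array (ULA), and recover directions and powers from the resulting *sum-average vector* by sparse reconstruction. They point out that their model for this vector fails when the sources are correlated.

The same operation, known as redundancy averaging, has a long record of negative results. In [6–8], it is analyzed for correlated sources and is found to distort the signal subspace and bias the estimates. McDonald and van Wyk [9] characterize the Toeplitz matrices from which subspace methods give unbiased directions. Even for uncorrelated sources, Wang and Nehorai [10] show that MUSIC applied to averaged lags generally has an error floor at high SNR. However, these results concern particular estimators. They leave open whether averaging destroys the information about correlated sources or only changes its form.

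In this paper, we show that the directions and powers survive, up to limits that we determine. The limit for almost all configurations is $\lfloor L/2\rfloor$ when $L\ge4$. The limit for all configurations is $\lceil L/4\rceil$ to within one source. Both statements assume a known noise power. To our knowledge, no identifiability bound was previously available for correlated sources observed through this vector.

Section 2 gives the model and reviews existing results. Section 3 states the theorems and the algorithm, Section 4 presents two exact examples, and Section 5 concludes. The main proofs are in the appendices.

## 2. Background

### 2.1. Signal model

Let $K$ far-field narrow-band sources impinge on a half-wavelength ULA with $L\ge2$ sensors. Source $k$ has direction $\theta_k$, spatial frequency $\omega_k=\pi\sin\theta_k$ (modulo $2\pi$) and *node* $z_k=e^{\mathrm j\omega_k}$. The nodes are distinct. The array covariance matrix is

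$$\mathbf R=\mathbf A\mathbf P\mathbf A^{\mathrm H}+\sigma^2\mathbf I_L,\qquad \mathbf A(n,k)=z_k^n,\quad 0\le n\le L-1. \tag{1}$$

The source covariance $\mathbf P$ is positive semidefinite, of any rank, with powers $P_k=\mathbf P(k,k)>0$. We call $(\boldsymbol\omega,\mathbf P)$ a *scene*.

### 2.2. DOA and power estimation as an identifiability problem

The sum-average vector [5, Eq. (26)] lists the means of the $2L-1$ diagonals of $\mathbf R$. For known $\sigma^2$, it is equivalent to the lag sums

$$r(m)=\sum_{n-n'=m}(\mathbf A\mathbf P\mathbf A^{\mathrm H})(n,n'),\qquad |m|\le L, \tag{2}$$

where $r(-m)=r(m)^*$ and $r(\pm L)=0$. These are also the Fourier coefficients of the noise-free conventional beamformer spectrum, so our results apply equally to that spectrum.

A scene with $K$ sources is *identifiable* if every scene with at most $K$ sources and the same lag sums has the same nodes and powers. The competing scene may have any correlations.

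### 2.3. Brief analysis of existing results

If $\mathbf P$ is known to be diagonal, then $r(m)/(L-m)=\sum_kP_kz_k^m$ for $0\le m<L$, and $L-1$ sources can be identified [5]. For fully coherent sources and unaveraged data, uniqueness holds always if $K\le L/2$ and almost surely if $K<2L/3$ [4]. Neither result applies to (2) with unknown correlations.

The DAMAS-C method [11] deconvolves coherent sources, but it uses cross-beamformer outputs in addition to the power spectrum. When $\mathbf P$ has rank one, inverting (2) is a Fourier phase retrieval problem. The sparse uniqueness results in [12,13] treat signals with few spikes or knots, whereas the signal here has few frequencies.

## 3. DOA and power estimation

We first describe the lag sums of correlated sources. We then state the two identifiability limits and derive the algorithm.

### 3.1. Structure of the sum-average vector

Put $\delta_{kl}=\omega_k-\omega_l$ and define

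$$\mathbf S(k,l)=\mathrm{Re}\{\mathbf P(k,l)e^{\mathrm j(L-1)\delta_{kl}/2}\},\qquad \mathbf D(k,l)=\frac{\sin(L\delta_{kl}/2)}{\sin(\delta_{kl}/2)}, \tag{3}$$

with $\mathbf D(k,k)=L$. The matrix $\mathbf S$ is positive semidefinite with diagonal entries $P_k$. Every real positive semidefinite $\mathbf S$ with positive diagonal comes from a scene. The matrix $\mathbf D$ is the Gram matrix of the steering vectors referenced to the array center. Further, let

$$\alpha_k=LP_k+\sum_{l\ne k}\kappa_{kl}\mathbf S(k,l),\qquad \kappa_{kl}=\frac{\mathrm j\,e^{-\mathrm jL\delta_{kl}/2}}{\sin(\delta_{kl}/2)}, \tag{4}$$

and $\mu_k=\mathrm{Re}\,\alpha_k=(\mathbf S\mathbf D)(k,k)$.

**Lemma 1.** (i) *The lag sums satisfy*

$$r(m)=\sum_{k=1}^K(\alpha_k-mP_k)z_k^m,\qquad 0\le m\le L. \tag{5}$$

*In particular,*

$$\mathrm{Im}\sum_k\alpha_k=0,\qquad \sum_k(\alpha_k-LP_k)z_k^L=0. \tag{6}$$

(ii) *Suppose $K\ge2$ and $z_1^L\ne z_2^L$. The three real equations* (6) *have rank three in $(\alpha_1,\alpha_2)$. Every solution with complex $\alpha_k$ and real $P_k$ arises through* (4) *from a real symmetric $\mathbf S$ with diagonal $P_k$, whose off-diagonal entries vanish outside the first two rows and columns.*

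**Proof.** See Appendix A.

Part (i) is a geometric summation of the kind that underlies the bias analyses [6–8]. Its significance here is that (5) is a confluent Prony system [14]. Correlation creates no new nodes and does not alter the coefficient of $mz_k^m$.

### 3.2. Theory on identifiability

**Theorem 1.** (a) *Every scene with $K\le\lceil L/4\rceil$ is identifiable.*

(b) *For every $K\ge\lceil (L-1)/4\rceil+2$, some scene with $K$ sources and positive definite $\mathbf P$ is not identifiable.*

**Proof.** See Appendix B.

**Theorem 2.** (a) *Let $2K\le L$, and fix a source covariance $\mathbf P$ that has a row with no zero entry. Then $(\boldsymbol\omega,\mathbf P)$ is identifiable for almost every $\boldsymbol\omega$.*

(b) *If $2K=L+1$ and $K\ge3$, there is a nonempty open set of non-identifiable scenes with positive definite $\mathbf P$.*

(c) *If $2K\ge L+2$, almost every scene with positive definite $\mathbf P$ is non-identifiable.*

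**Proof.** See Appendix C.

*Remarks on Theorems 1 and 2.*

(i) The largest $K$ for which all scenes are identifiable is $\lceil L/4\rceil$ when $L\equiv1\pmod4$. For other $L$ it is $\lceil L/4\rceil$ or $\lceil L/4\rceil+1$, and we do not decide between them.

(ii) For $L\ge4$, the largest $K$ for which almost all scenes are identifiable is exactly $\lfloor L/2\rfloor$. The $2L-1$ real numbers in the sum-average vector thus typically identify as many coherent sources as forward spatial smoothing does from the whole matrix [2].

(iii) The scenes in Theorem 1(b) have nonsingular $\mathbf P$. Whenever $K<L$, MUSIC separates them from their competitors using $\mathbf R$. The ambiguity is then due to the averaging alone.

### 3.3. The proposed algorithm

Let $q(z)=\prod_k(z-z_k)$. Let $\mathbf H$ be the matrix with rows

$$[\,r(m),\ r(m+1),\ \ldots,\ r(m+2K)\,],\qquad 0\le m\le L-2K\ \text{ or }\ -L\le m\le-2K. \tag{7}$$

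By (5) and its conjugate, $\mathbf H$ annihilates the coefficient vector of $q^2$. This leads to Table 1, a double-root version of forward–backward linear prediction, in which $K$ is assumed known.

**Table 1.** Double-root algorithm.

| Step | Operation |
|---|---|
| 1 | Compute $r(m)$ from the sum-average vector and form $\mathbf H$. |
| 2 | Find a unit vector $\mathbf g$ minimizing $\lVert\mathbf H\mathbf g\rVert_2$, and the $2K$ roots of $g(z)=\sum_i g_iz^i$. |
| 3 | Repeatedly pair the two closest remaining roots. Estimate each $\omega_k$ by the argument of the mean of a pair. |
| 4 | Solve (5) for complex $\alpha_k$ and real $P_k$ by least squares. |

**Theorem 3.** *Let $L\ge3K-1$ and fix any source covariance $\mathbf P$. For almost every $\boldsymbol\omega$, the scene is identifiable and the algorithm returns its nodes and powers exactly. At each such scene, a perturbation of size $\varepsilon$ in the lag sums changes the output by $O(\varepsilon)$ as $\varepsilon\to0$.*

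**Proof.** See Appendix D.

With finitely many snapshots, even independent sources have nonzero sample correlations. The theorems therefore also apply to the uncorrelated setting of [5].

**Corollary 1.** *Fix $T\ge1$ snapshots. Suppose the source waveforms have a joint density on $\mathbb C^{K\times T}$ that does not depend on $\boldsymbol\omega$. For almost every $\boldsymbol\omega$, the following hold with probability one.*

(a) *If $2K\le L$, the noise-free sample sum-average vector determines the nodes and the sample powers.*

(b) *If $3K\le L+1$ and the noise is $\sigma$ times a fixed random matrix, the algorithm estimates them with error $O(\sigma)$ as $\sigma\to0$.*

**Proof.** The sample covariance of the array is $\mathbf A\hat{\mathbf P}\mathbf A^{\mathrm H}+O(\sigma)$, where $\hat{\mathbf P}$ is that of the sources. Each entry of $\hat{\mathbf P}$ is a nonzero polynomial in the real and imaginary parts of the waveforms, so it is almost surely nonzero. Apply Theorems 2(a) and 3 to $\hat{\mathbf P}$, and use Fubini's theorem. ∎

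### 3.4. Discussions

#### 3.4.1. Number of required array sensors

The standard uniqueness condition for (5) as a confluent Prony system is $L\ge4K-1$. Positivity of $\mathbf P$ lowers this to $L\ge4K-3$ for $K\ge2$, and Theorem 1(b) shows that the factor 4 cannot be improved. For almost all scenes, $2K$ sensors suffice. We have no efficient algorithm for $2K\le L<3K-1$.

#### 3.4.2. Computational complexity

Given the lag sums, Steps 2 and 4 require $O(LK^2)$ operations, plus $O(K^3)$ for root finding. No angular grid is needed. The constant in the $O(\varepsilon)$ bound depends on the scene, and we make no claim of statistical efficiency.

#### 3.4.3. Unknown noise power

An unknown $\sigma^2$ affects only $r(0)$. If the equations containing $r(0)$ are discarded, Theorem 3 remains valid for $L\ge3K+1$ (see Appendix D).

## 4. Examples

Both examples use $L=5$ and can be checked by hand.

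In the first example, two coherent unit-power sources at $\omega=\pm\pi/3$ produce the single snapshot $[-1,1,2,1,-1]^{\mathrm T}$. The lag sums $r(0),\ldots,r(4)$ are $8,2,-3,-2,1$, and

$$\mathbf H=\begin{bmatrix}8&2&-3&-2&1\\2&-3&-2&1&0\\0&1&-2&-3&2\\1&-2&-3&2&8\end{bmatrix}.$$

Its null space is spanned by $[1,-2,3,-2,1]^{\mathrm T}$, the coefficient vector of $(z^2-z+1)^2$. Both directions are recovered exactly.

In the second example, take

$$\boldsymbol\omega=\left(-\frac\pi6,\ \frac\pi6,\ \frac\pi2\right),\qquad \mathbf S=\begin{bmatrix}40&0&5\\0&36&3\\5&3&1\end{bmatrix}\succ0.$$

The lag sums are $381,\ 150\sqrt3,\ 105,\ -6\sqrt3,\ -45$. Replacing $\boldsymbol\omega$ by $-\boldsymbol\omega$ with the same $\mathbf S$ conjugates them, and so leaves them unchanged. The sum-average vector therefore cannot tell whether the third source is at $\theta=30^\circ$ or $\theta=-30^\circ$. By Theorem 1(a), five sensors admit no ambiguity between scenes with two sources.

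## 5. Conclusion

Diagonal averaging turns correlated sources into a confluent exponential sum whose nodes are the true ones. With known noise power, it identifies $\lfloor L/2\rfloor$ sources in almost all scenes, which is optimal for $L\ge4$. It identifies $\lceil L/4\rceil$ sources in all scenes, which is optimal to within one. It remains open to close this one-source gap when $L\not\equiv1\pmod4$, to remove the row condition from Theorem 2(a), and to reach $L/2$ sources efficiently.

## Appendix A. Proof of Lemma 1 and an auxiliary lemma

The entry $\mathbf P(k,k)$ contributes $(L-m)P_kz_k^m$ to $r(m)$. For $k\ne l$, the entry $\mathbf P(k,l)$ contributes

$$\mathbf P(k,l)\,z_k^m\sum_{n=0}^{L-1-m}e^{\mathrm jn\delta_{kl}}=\tfrac12\,\mathbf P(k,l)e^{\mathrm j(L-1)\delta_{kl}/2}\left(\kappa_{kl}z_k^m+\kappa_{lk}z_l^m\right).$$

Adding the terms $(k,l)$ and $(l,k)$ gives (5), for any Hermitian $\mathbf P$. Equations (6) say that $r(0)$ is real and $r(L)=0$.

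For (ii), the homogeneous equations in $(\alpha_1,\alpha_2)$ say that $\alpha_2=-\alpha_1(z_1/z_2)^L$ and that $\alpha_1(1-(z_1/z_2)^L)$ is real. Their solutions form a real line, so the rank is three. This line is spanned by $(\kappa_{12},\kappa_{21})$.

For $k\ge3$, the ratio $\kappa_{k1}/\kappa_{k2}$ is a nonzero real multiple of $e^{\mathrm jL\delta_{12}/2}$, which is not real. Real entries $\mathbf S(k,1)$ and $\mathbf S(k,2)$ can therefore produce any $\alpha_k$. The remaining discrepancy in $(\alpha_1,\alpha_2)$ solves the homogeneous equations and is removed by the choice of $\mathbf S(1,2)$. ∎

The next lemma is the classical partial-fraction form of Prony's method, specialized to the unit circle.

**Lemma 2.** *Let $z_1,\ldots,z_n$ be distinct points of the unit circle, and $Q(z)=\prod_k(z-z_k)$. The formula*

$$\frac{F(z)}{Q(z)^2}=\sum_{k=1}^n\left[\frac{\beta_k}{z-z_k}-\frac{p_kz_k}{(z-z_k)^2}\right] \tag{8}$$

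*gives a bijection between polynomials $F$ of degree at most $2n-L-2$ and complex solutions of*

$$\sum_{k=1}^n(\beta_k-mp_k)z_k^m=0,\qquad 0\le m\le L. \tag{9}$$

*In particular, only the zero solution exists if $2n\le L+1$. For a unimodular constant $c$ independent of $k$,*

$$p_k=\frac{c\,F(z_k)z_k^{1-n}}{|Q'(z_k)|^2},\qquad \mathrm{Re}\frac{\beta_k}{p_k}=n-1-\mathrm{Re}\frac{z_kF'(z_k)}{F(z_k)}, \tag{10}$$

*where the second formula assumes $p_k\neq0$.*

**Proof.** The left side of (9) is the coefficient of $z^{-m-1}$ in the expansion of (8) at infinity. This gives the bijection. Comparing principal parts gives $p_k=-F(z_k)/(z_kQ'(z_k)^2)$ and

$$\frac{\beta_k}{p_k}=2\sum_{l\ne k}\frac{z_k}{z_k-z_l}-\frac{z_kF'(z_k)}{F(z_k)}.$$

Now use $(z_k-z_l)^2=-z_kz_l|z_k-z_l|^2$ and $\mathrm{Re}\{z_k/(z_k-z_l)\}=1/2$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Part (a)

For $K=1$, the value $r(1)=(L-1)P_1z_1$ determines the scene. Let $K\ge2$ and $L\ge4K-3$.

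Suppose two scenes with at most $K$ sources have equal lag sums, and let $n$ be the number of nodes in their union. Subtracting their representations (5) gives a solution of (9). If $2n\le L+1$, this solution is zero, so the nodes and powers agree.

Otherwise $4K\ge2n\ge L+2\ge4K-1$. Hence $n=2K$, the node sets are disjoint, and $L$ equals $2n-2$ or $2n-3$. At each node, $(\beta_k,p_k)=\pm(\alpha_k,P_k)$, with the parameters of the scene containing that node. After absorbing $c$ into $F$, (10) gives

$$t_k:=F(z_k)z_k^{1-n}\in\mathbb R\setminus\{0\},\qquad \frac{\mu_k}{P_k}=n-1-\mathrm{Re}\frac{z_kF'(z_k)}{F(z_k)}. \tag{11}$$

*Case $L=2n-2$.* Here $F$ is constant. Since the $t_k$ are real, all $z_k^L$ are equal. Thus $\mathbf D=L\mathbf I$ and $\mu_k=LP_k$. But (11) gives $\mu_k=LP_k/2$, a contradiction.

*Case $L=2n-3$.* Write $F=F_0+F_1z$, $\gamma=|F_1|^2-|F_0|^2$ and $v_k=1/t_k$. Then

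$$t_ke^{\mathrm jL\omega_k/2}=F_0e^{-\mathrm j\omega_k/2}+F_1e^{\mathrm j\omega_k/2}.$$

Multiply by the conjugate equation for $l$ and take imaginary parts. This gives $t_kt_l\sin(L\delta_{kl}/2)=\gamma\sin(\delta_{kl}/2)$. Also, $\mathrm{Re}\{z_kF'(z_k)/F(z_k)\}=(1+\gamma v_k^2)/2$. On all $n$ nodes we therefore have

$$\mathbf D=\mathrm{diag}\{L-\gamma v_k^2\}+\gamma\mathbf v\mathbf v^{\mathrm T},\qquad \mu_k=\tfrac12(L-\gamma v_k^2)P_k. \tag{12}$$

Restrict $\mathbf v$ and $\mathbf D$ to one scene. Then $\mu_k=(\mathbf S\mathbf D)(k,k)=2\mu_k+\gamma v_k(\mathbf S\mathbf v)_k$, so

$$\mu_k=-\gamma v_k(\mathbf S\mathbf v)_k,\qquad r(0)=\sum_k\mu_k=-\gamma\,\mathbf v^{\mathrm T}\mathbf S\mathbf v.$$

Since $\mathbf A$ has full column rank, $r(0)>0$. Hence $\gamma<0$, and we rescale $F$ by a positive constant so that $\gamma=-1$.

The Cauchy–Schwarz inequality $(\mathbf S\mathbf v)_k^2\le P_k\,\mathbf v^{\mathrm T}\mathbf S\mathbf v$ gives $\mu_k^2\le v_k^2P_k\,r(0)$. By (12), this means

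$$\mu_k\le 2r(0)\,\frac{v_k^2}{L+v_k^2}.$$

Summing over $k$ shows that $\sum v_k^2/(L+v_k^2)\ge1/2$ for each of the two scenes. The sum $\tau$ of these terms over all $n$ nodes thus satisfies $\tau\ge1$.

On the other hand, $n=2K\le L$, so the full $n\times n$ Gram matrix $\mathbf D$ is positive definite. For $w_k=v_k/(L+v_k^2)$, (12) gives $0<\mathbf w^{\mathrm T}\mathbf D\mathbf w=\tau-\tau^2$. Hence $\tau<1$, a contradiction.

### B.2. Part (b)

Let $N$ be the even member of $\{L+1,L+2\}$. Put $n=N/2+1$ and $\omega_k=2\pi k/N$ for $1\le k\le n$. Then $z_1^L\ne z_2^L$ and $z_k^{1-n}=(-1)^k$. A suitable constant $F$ in Lemma 2 gives a solution of (9) with

$$p_k=\frac{(-1)^k}{|Q'(z_k)|^2},\qquad \mathrm{Re}\frac{\beta_k}{p_k}=n-1. \tag{13}$$

Choose a set $C\supseteq\{1,2\}$ of common indices. Let $E$ and $O$ be the even and odd indices outside $C$. We build two lists of parameters $(\alpha_k,P_k)$.

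The first list equals $(\beta_k,p_k)$ on $C\cup E$ and zero on $O$, except that $\alpha_1$ and $\alpha_2$ are adjusted so that (6) holds. Lemma 1(ii) allows this adjustment. The second list is the first minus $(\beta_k,p_k)$, and it is supported on $C\cup O$. By (9), both lists give the same values in (5), so the second also satisfies (6).

Lemma 1(ii) realizes the lists by real symmetric matrices indexed by $C\cup E$ and $C\cup O$. Their blocks on $E$ and on $O$ are diagonal, with positive entries $|p_k|$.

Add $M$ to every diagonal entry indexed by $C$, in both matrices. This changes both sets of lag sums equally. For large $M$, both matrices are positive definite by the Schur complement criterion. We obtain two scenes with equal lag sums, on the node sets $C\cup E$ and $C\cup O$.

For $C=\{1,2\}$ these sets differ, and the larger one has

$$2+\lceil(n-2)/2\rceil=\lceil(L-1)/4\rceil+2$$

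elements. For larger $K$, add the same uncorrelated sources at new nodes to both scenes. ∎

## Appendix C. Proof of Theorem 2

### C.1. Part (a)

We deduce generic uniqueness from one special instance, a familiar strategy in harmonic retrieval [15]. Our instance is obtained by sending one node to infinity in the complex plane. By Theorem 1 we may assume $K\ge2$. Number the sources so that row $K$ of $\mathbf P$ has no zero entry.

*Step 1: equations for the node polynomial.* For a complex sequence $\rho(-L),\ldots,\rho(L)$, let $\mathcal E(\rho)$ be the system

$$u(m)=\sum_{i=0}^Kq_i\rho(m+i),\qquad 0\le m\le L-K, \tag{14}$$

$$u(m)=-\sum_{i=0}^Kq_i\rho(m+i),\qquad -L\le m\le-K, \tag{15}$$

$$\sum_{i=0}^Kq_iu(m+i)=0,\qquad -L\le m\le L-2K. \tag{16}$$

The unknowns are a nonzero polynomial $q(z)=\sum_{i=0}^Kq_iz^i$ and the values $u(-L),\ldots,u(L-K)$.

Any scene with at most $K$ sources and lag sums $r$ gives a solution of $\mathcal E(r)$. Indeed, by (5) and its conjugate, we may take its node polynomial $q$ and

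$$u(m)=-\sum_kP_kz_kq'(z_k)z_k^m.$$

By Lemma 2, equal nodes and equal lag sums force equal powers. A scene is therefore identifiable if all solutions of $\mathcal E(r)$ have proportional $q$.

We will use the following consequence of (16), read as a forward recurrence:

(∗) If $q$ has degree $d$ and the first $K$ entries of $u$ vanish, then $u(m)=0$ for all $m\le L-2K+d$.

*Step 2: a limiting sequence.* For $\mathbf z\in(\mathbb C\setminus\{0\})^K$, define

$$r_{\mathbf z}(m)=\sum_{n-n'=m}\sum_{k,l}\mathbf P(k,l)z_k^nz_l^{-n'},\qquad 0\le n,n'\le L-1.$$

This agrees with (2) when all $|z_k|=1$. As $z_K\to\infty$, the sequence $z_K^{1-L}r_{\mathbf z}$ tends to a limit $\rho_0$, to which only terms with $k=K$ and $n=L-1$ contribute. We have $\rho_0(m)=0$ for $m<0$, and

$$\rho_0(m)=x(m):=\sum_{l<K}s_lz_l^m\quad(0\le m\le L-2),\qquad s_l=\mathbf P(K,l)z_l^{1-L}.$$

For $0\le d\le K-2$, let $\mathbf X_d=[x(a+b)]_{a,b=0}^d$. The Cauchy–Binet formula gives

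$$\det\mathbf X_d=\sum_{\substack{I\subseteq\{1,\ldots,K-1\}\\|I|=d+1}}\ \prod_{l\in I}s_l\prod_{\substack{l,l'\in I\\ l<l'}}(z_l-z_{l'})^2.$$

Since $2d<L-1$, every monomial in the term for $I$ has negative exponents in exactly the variables indexed by $I$. Different terms cannot cancel, and each is nonzero by the assumption on row $K$. We may thus fix $z_1,\ldots,z_{K-1}$ so that every $\mathbf X_d$ is nonsingular. In particular, $x(0)\ne0$.

*Step 3: uniqueness at the limit.* Let $(q,u)$ solve $\mathcal E(\rho_0)$. By (15), $u(m)=0$ for $m<-K$ and $u(-K)=-q_Kx(0)$. Equation (16) at $m=-2K$ gives $q_K^2x(0)=0$. Hence $d=\deg q\le K-1$.

By (∗), $u$ vanishes on $0,\ldots,d$. Since $2d\le L-2$, (14) becomes

$$\sum_{i=0}^dq_ix(m+i)=0,\qquad 0\le m\le d.$$

If $d\le K-2$, this contradicts the nonsingularity of $\mathbf X_d$. So $d=K-1$. With the normalization $q_{K-1}=1$, the nonsingularity of $\mathbf X_{K-2}$ determines $q$. By (∗), $u(m)=0$ for $m\le L-K-1$, and (14) determines $u(L-K)$. Thus there is at most one normalized solution $(q^0,u^0)$.

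*Step 4: the linearized system has only the zero solution.* Let $(\dot q,\dot u)$ solve the linearization at $(q^0,u^0)$, with $\rho_0$ fixed and $\dot q_{K-1}=0$. It satisfies (14), (15) and

$$\sum_{i=0}^{K-1}q_i^0\dot u(m+i)=\begin{cases}0,&-L\le m<L-2K,\\-\dot q_Ku^0(L-K),&m=L-2K.\end{cases}$$

By (15), $\dot u(m)=0$ for $m<-K$. The recurrence extends this to all $m\le L-K-2$. In particular, $0=\dot u(-K)=-\dot q_Kx(0)$, so $\dot q_K=0$. The last equation then gives $\dot u(L-K-1)=0$.

Equations (14) for $0\le m\le K-2$ now read $\mathbf X_{K-2}[\dot q_0,\ldots,\dot q_{K-2}]^{\mathrm T}=\mathbf 0$. Hence $\dot q=0$ and $\dot u=0$.

*Step 5: uniqueness near the limit.* Let $\rho_\nu\to\rho_0$, and let $(q^\nu,u^\nu)$ solve $\mathcal E(\rho_\nu)$ with $\lVert q^\nu\rVert=1$.

The entries of $u^\nu$ given by (14) and (15) are bounded. If $u^\nu$ were unbounded, a subsequence of $(q^\nu,u^\nu/\lVert u^\nu\rVert)$ would converge to a solution $(q,u)$ of (16), with $q\ne0$ and with $u\ne0$ supported on $-K<m<0$. This contradicts (∗), because $L\ge2K$.

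So the solutions are bounded, and every limit point solves $\mathcal E(\rho_0)$. By Step 3, after renormalizing to $q_{K-1}=1$, they converge to $(q^0,u^0)$.

Suppose each $\mathcal E(\rho_\nu)$ had two distinct normalized solutions. Subtract their equations and divide by the norm of their difference. A subsequence would converge to a unit solution of the linearized system, contradicting Step 4. Hence, for all $\rho$ in a neighborhood of $\rho_0$, the system has at most one solution up to scale.

*Step 6: return to the unit circle.* Let $\mathcal B$ be the set of $\mathbf z$ for which $\mathcal E(r_{\mathbf z})$ has two solutions with nonproportional $q$. Chevalley's theorem states that projections of constructible sets are constructible [16, Theorem 3.16], so $\mathcal B$ is constructible. A constructible subset of $\mathbb C^K$ is either dense in the Euclidean topology or contained in the zero set of a nonzero polynomial.

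Scaling $\rho$ only rescales $u$. Steps 2 and 5 therefore show that $\mathcal B$ misses a nonempty open set. So $\mathcal B$ lies in the zero set of a nonzero polynomial, which meets the torus $|z_1|=\cdots=|z_K|=1$ in a set of measure zero. This proves (a).

### C.2. Parts (b) and (c)

Let $\mathcal M$ be the set of lists $(\omega_k,\alpha_k,P_k)_{k=1}^K$ that have distinct nodes, satisfy $z_1^L\ne z_2^L$, and obey (6). By Lemma 1(ii), $\mathcal M$ is a real-analytic manifold of dimension $4K-3$. The map from scenes with $\mathbf P\succ0$ and $z_1^L\ne z_2^L$ to $\mathcal M$ is a submersion. Formula (5) defines an analytic map $\Phi:\mathcal M\to\mathbb R^{2L-1}$.

*Part (b).* Here $L=2K-1$. Use the construction of Section B.2 with $N=2K$, $n=K+1$ and $C=\{1,\ldots,K-1\}$. It gives two $K$-source scenes with equal lag sums and different nodes.

It suffices to show that $d\Phi$ is injective at one of them for large $M$. Since $4K-3=2L-1$, the scenes near that one then realize all nearby lag sums. Every scene near the other one consequently has a competitor.

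Label the nodes of the chosen scene $1,\ldots,K$, with its non-common node last. Put

$$f(\omega)=\prod_{k=1}^K\sin\frac{\omega-\omega_k}2,\qquad G_l(\omega)=\frac{e^{\mathrm jL(\omega-\omega_l)/2}f(\omega)^2}{\sin((\omega-\omega_l)/2)}=\sum_{m=0}^Lg_{lm}e^{\mathrm jm\omega}.$$

Let $(\dot\omega_k,\dot\alpha_k,\dot P_k)$ lie in the kernel of $d\Phi$. Differentiate (5), multiply by $g_{lm}$ and sum over $m$. Since $G_l$ vanishes at every node,

$$\sum_k\left[\mathrm j\dot P_kG_l'(\omega_k)+\dot\omega_k\left(\alpha_kG_l'(\omega_k)+\mathrm jP_kG_l''(\omega_k)\right)\right]=0.$$

Direct differentiation gives $G_l'(\omega_k)=0$ for $k\ne l$ and $G_l'(\omega_l)=2f'(\omega_l)^2$. It also gives $\mathrm{Im}\,G_l''(\omega_k)=2f'(\omega_k)^2\mathbf D(l,k)$ for all $k$. Taking real parts, with $b_k=P_kf'(\omega_k)^2\dot\omega_k$, we obtain

$$\left(\mathrm{diag}\{\mu_k/P_k\}-\mathbf D\right)\mathbf b=\mathbf 0. \tag{17}$$

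For these nodes, $\mathbf D=2K\mathbf I-\mathbf e\mathbf e^{\mathrm T}$, where $\mathbf e$ has entries $\pm1$. At the common nodes, $\mu_k/P_k\to L$ as $M\to\infty$. At the last node, $\mu_K/P_K=K$ by (13). The matrix in (17) therefore tends to

$$\mathbf e\mathbf e^{\mathrm T}-\mathrm{diag}\{1,\ldots,1,K\}.$$

By the matrix determinant lemma, this limit is nonsingular, since $K-1+1/K\ne1$. For large $M$ we get $\dot\omega_k=0$ for all $k$. Lemma 2, with $2K=L+1$, then gives $\dot\alpha_k=\dot P_k=0$.

*Part (c).* If $K>L$, choose $\mathbf v\ne\mathbf 0$ with $\mathbf A\mathbf v=\mathbf 0$. Replacing $\mathbf P$ by $\mathbf P+\mathbf v\mathbf v^{\mathrm H}$ changes a power but not the lag sums.

Now let $K\le L\le2K-2$. Outside a null set, the analytic map $\Phi$ has locally constant rank. Its fibers there are manifolds of dimension at least $(4K-3)-(2L-1)\ge2$.

The nodes and powers cannot be locally constant along such a fiber, because together with $r$ they determine the $\alpha_k$ through the Vandermonde system (5). By the submersion property, nearby points of the fiber come from scenes with positive definite $\mathbf P$, and the exceptional scenes form a null set. ∎

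## Appendix D. Proof of Theorem 3

First take the nodes to be distinct $L$th roots of unity. Then $\mathbf D=L\mathbf I$, so $\mu_k=LP_k$ for every $\mathbf P$.

Suppose $\mathbf H\mathbf g=\mathbf 0$. Since $L\ge3K-1$, the rows indexed by $m$ and $m-L$ both occur in (7) for $0\le m\le K-1$. They give

$$\sum_k\left[(\alpha_k-mP_k)g(z_k)-P_kz_kg'(z_k)\right]z_k^m=0,$$

$$\sum_k\left[(\alpha_k^*+(m-L)P_k)g(z_k)+P_kz_kg'(z_k)\right]z_k^m=0.$$

Their sum is $L\sum_kP_kg(z_k)z_k^m=0$. This Vandermonde system forces $g(z_k)=0$, and the first equation then forces $g'(z_k)=0$. So $g$ is a multiple of $q^2$, and $\mathbf H$ has rank $2K$.

For fixed $\mathbf P$, the minors of $\mathbf H$ are trigonometric polynomials in $\boldsymbol\omega$. One minor of order $2K$ is not identically zero. For almost every $\boldsymbol\omega$, the null space is therefore spanned by $q^2$.

The squared node polynomial of any competing scene also lies in this null space, so its nodes are the same. By Lemma 2, the linear system in Step 4 of Table 1 has full column rank. This proves identifiability and exact recovery.

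Under a perturbation of size $\varepsilon$, the minimizer $\mathbf g$ changes by $O(\varepsilon)$ up to a phase, because the null space is one-dimensional. For small $\varepsilon$, exactly two roots lie near each $z_k$, and Step 3 pairs them. Their sum is $(2\pi\mathrm j)^{-1}\oint zg'(z)/g(z)\,dz$ over a fixed small circle about $z_k$. This is analytic in $\mathbf g$, so the node errors are $O(\varepsilon)$. The least-squares solution depends smoothly on the nodes and the data, so the power errors are also $O(\varepsilon)$.

Finally, if $L\ge3K+1$, the same argument applies with $1\le m\le K$. None of the rows used contains $r(0)$, and Step 4 can use the lags $1,\ldots,L$. This proves the claim in Section 3.4.3. ∎
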